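\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\bR}{\bar{R}}
\newcommand{\bT}{\bar{\mathcal{T}}}
\newcommand{\aR}{\alpha_{\bar{R},l}}
\newcommand{\aT}{\alpha_{\bar{\mathcal{T}},l}}
\newcommand{\BR}{\mathrm{BR}(T)}
\newcommand{\Ot}{\widetilde{O}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\sgn}{sgn}
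\DeclareMathOperator{\tr}{tr}

\title{Poincar\'e is Enough:\\ A Short Proof of the Isoperimetric Regret Bound for Posterior Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jorge, Dimitrakakis and Basu bound the Bayesian regret of Posterior Sampling for Reinforcement Learning (PSRL) in terms of the log-Sobolev constants of the posteriors. We give a short, self-contained proof of their regret rate. It applies the Poincar\'e inequality to a single test function, and it uses no concentration inequality, confidence set or good event. The rate therefore holds under a weaker hypothesis than theirs. We also make explicit the factor hidden in their $\Ot$ notation. It is $O(\log T)$ for every fixed problem, and it is at most logarithmic in the number of state-action pairs. A bandit example shows that some dependence on the size of the problem is unavoidable: read as a dimension-free inequality, the original statement is false.
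\end{abstract}

\section{Introduction}

Regret guarantees in Bayesian Reinforcement Learning (RL) usually rest on a particular form of posterior, such as a Dirichlet or a Gaussian. \citet{jorge2024} proposed to replace this by a functional inequality. In this paper, \textit{we look for the least machinery that turns such an inequality into a regret bound.}

\textbf{Isoperimetry} prevents a distribution from splitting into distant pieces with little mass between them. Two common ways to quantify it are the Log-Sobolev Inequality (LSI) and the Poincar\'e Inequality (PI). The second is strictly weaker. For instance, the Laplace distribution satisfies PI but not LSI \citep{bakry2014}.

\textbf{PSRL under Isoperimetry.} The main regret theorem of \citet[Theorem~4]{jorge2024} concerns $\tau$ episodes of length $H$, with $T=\tau H$ and states in $\R^d$. Suppose that the reward and transition posteriors in episode $l$ satisfy LSI with constants $\aR$ and $\aT$. Under the boundedness and Lipschitz conditions of Assumption~\ref{ass} below, the theorem states that
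\begin{equation}\label{eq:phi}
\BR=\Ot(\Phi),\qquad
\Phi\triangleq H\sum_{l=1}^{\tau}\left(\frac{L_{\bR}}{\sqrt{\aR}}+\E[L_M]\sqrt d\,\frac{L_{\bT}}{\sqrt{\aT}}\right).
\end{equation}
Their $\Ot(\sqrt{dHT})$ rates for PSRL and for its Langevin variant, LaPSRL, are derived from it.

Their argument is the only earlier one that we know. It imports a regret decomposition from \citet{chowdhury2019} and the sub-Gaussian concentration theorem for LSI measures. It then builds two families of confidence sets, takes a union bound over time for the true and the sampled models, and conditions on the resulting event. One step has a gap: concentration at a \emph{fixed} state-action pair is used at the \emph{visited} pair, which depends on both models. This leads to two questions.

\smallskip
1. \textit{Can \eqref{eq:phi} be derived directly from a functional inequality?}

2. \textit{What does the $\Ot$ have to hide?}
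\smallskip

\textbf{Our contributions} answer both. We

1. \textit{Prove \eqref{eq:phi} from PI alone} (Theorem~\ref{thm:main}). We compare the true and the sampled model with each other, and bound one moment of their difference. The complete proof is Appendix~\ref{app:main}. As in the original statement, the state and action spaces may be infinite, and only the first moment of $L_M$ is used.

2. \textit{Show that the hidden factor must depend on the size of the problem} (Proposition~\ref{prop:lower}). Thus \eqref{eq:phi} holds for every problem as a rate in $T$, and it holds with a universal constant if $\Ot$ may hide $\log(|\cS||\cA|)$. It fails if $\Ot$ may hide only universal constants and logarithms of the displayed quantities.

3. \textit{Recover the $\Ot(\sqrt{dHT})$ rates} for exact and approximate sampling, in the same sense (Corollaries~\ref{cor:linear} and~\ref{cor:approx}).

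\section{Problem Setup \& Background}

\textbf{Notations.} We write $|x|$ for the Euclidean norm, and $\|X\|_p\triangleq(\E|X|^p)^{1/p}$ for a random scalar or vector $X$. Logarithms are natural.

\textbf{Problem Formulation: Episodic RL.} Fix a state space $\cS\subseteq\R^d$, an action space $\cA$ and a horizon $H$. A Markov Decision Process (MDP) is identified with its parameter $M\in\R^D$. At a pair $z=(s,a)$ it has mean reward $\bR_M(z)$ and next-state law $\cT_M(\cdot\mid z)$, whose mean is $\bT_M(z)\in\R^d$. Let $V_M^{\pi,h}(s)$ be the expected reward that policy $\pi$ collects in steps $h,\dots,H$ starting from $s$, with $V_M^{\pi,H+1}=0$. As usual, we assume that a deterministic optimal policy $\pi^*(M)$ can be selected measurably. Its value function is $V_M^{*,h}$.

\textbf{Background: Bayesian RL.} The true MDP $M$ is drawn from a prior. The history $\cH_l$ consists of all observations up to and including the first state $s_{l,1}$ of episode $l$. Let $\PP_l$ be the posterior, and let $\E_l\triangleq\E[\,\cdot\mid\cH_l]$. In episode $l$, PSRL draws $M_l\sim\PP_l$ and follows $\pi_l=\pi^*(M_l)$. Hence, \textit{given $\cH_l$, the models $M$ and $M_l$ are independent and have the same law}. The Bayesian regret is
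\[
\BR\triangleq\sum_{l=1}^{\tau}\E\big[V_M^{*,1}(s_{l,1})-V_M^{\pi_l,1}(s_{l,1})\big].
\]
We work under the regularity conditions of \citet[Theorem~4]{jorge2024}. Let $M^R$ and $M^{\cT}$ be the blocks of coordinates of $M$ that determine the mean rewards and the mean transitions. They may be dependent, may overlap, and may both be all of $M$.

\begin{assumption}[Bounded and Lipschitz model]\label{ass}
For all $M,M'$ and $z$,
\[
|\bR_M(z)|\le B_R,\qquad
|\bR_M(z)-\bR_{M'}(z)|\le L_{\bR}|M^R-M'^R|,\qquad
|\bT_M(z)-\bT_{M'}(z)|\le L_{\bT}|M^{\cT}-M'^{\cT}|.
\]
Moreover, there is $L_M$ with $\E[L_M]<\infty$ such that, for $1\le h\le H$ and all laws $\varphi,\varphi'$ on $\cS$ with means $\bar\varphi,\bar\varphi'$,
\[
\Big|\int V_M^{*,h+1}\,d(\varphi-\varphi')\Big|\le L_M|\bar\varphi-\bar\varphi'|.
\]
\end{assumption}

\textbf{Background: Functional Inequalities.}
\begin{definition}
A distribution $\nu$ on $\R^n$ satisfies LSI, respectively PI, with constant $\alpha>0$ if
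\[
\Ent_\nu(g^2)\le\frac2\alpha\,\E_\nu|\nabla g|^2,
\qquad\text{respectively}\qquad
\Var_\nu(g)\le\frac1\alpha\,\E_\nu|\nabla g|^2,
\]
for every bounded $C^1$ function $g$ with bounded gradient. Here $\Ent_\nu(u)\triangleq\E_\nu[u\log u]-\E_\nu[u]\log\E_\nu[u]$.
\end{definition}
By mollification, it is equivalent to test only smooth functions of this kind. \textit{LSI implies PI with the same constant}: apply it to $1+\varepsilon g$ and use $\Ent_\nu((1+\varepsilon g)^2)=2\varepsilon^2\Var_\nu(g)+O(\varepsilon^3)$.

\textbf{Background: Effective Number of State-Action Pairs.} Let $N\in[1,\infty]$ have the following property. For every initial state and every step $h$, there is a measure $\mu$ on $\cS\times\cA$ of total mass at most $N$ such that, for all $M,M'$, the law of $(s_h,a_h)$ under $\pi^*(M')$ in $M$ is at most $\mu$. This is a version of the coverability coefficient of \citet{xie2022}.

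Counting measure gives $N=|\cS||\cA|$. If all next-state laws have density at most $C$ with respect to one probability measure, then $N=C|\cA|$ works, even for continuous states. The value $N=\infty$ is always allowed, so \textit{no assumption is being added}.

\section{PSRL for Exact Posteriors}

\textbf{A Generic Result: Distance between Two Independent Draws.} Isoperimetry enters only through the following estimate. It is classical (see Section~\ref{sec:related}), and we prove it from the definition of PI.

\begin{lemma}\label{lem:moment}
Let $\theta,\theta'$ be independent draws from a distribution on $\R^n$ that satisfies PI with constant $\alpha$. If each coordinate of $F:\R^n\to\R^k$ is $L$-Lipschitz, then for every $p>2$,
\[
\|F(\theta)-F(\theta')\|_p\le pL\sqrt{k/\alpha}.
\]
\end{lemma}

\textbf{Bounding Regret of PSRL.} The regret of an episode is controlled by the differences between the mean rewards and transitions of $M$ and $M_l$ along the trajectory. Lemma~\ref{lem:moment} bounds their $p$-th moments. We take $p$ logarithmic in the size of the problem. This one choice handles both the dependence of the trajectory on the models and the correlation between $L_{M_l}$ and the transition error.

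\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold. Suppose that in every episode $l$, almost surely, the posterior laws of $M^R$ and $M^{\cT}$ satisfy LSI, or merely PI, with constants $\aR$ and $\aT$. Then, with $\Phi$ as in \eqref{eq:phi}, PSRL satisfies
\[
\BR\le 8\Lambda\Phi+B_R,\qquad
\Lambda\triangleq\min\big\{\sqrt D\,\log(8HT),\ \log(8NHT)\big\}.
\]
\end{theorem}

Both results are proved in Appendix~\ref{app:main}. For any fixed problem we have $\Lambda=O(\log T)$, which gives \eqref{eq:phi}. The additive $B_R$ also appears in the explicit bound that ends the original argument.

\textbf{Linearly Growing Constants.} Since $\sum_{l\le\tau}l^{-1/2}\le2\sqrt\tau$, the $\Ot(\sqrt{dHT})$ rate follows at once.

\begin{corollary}\label{cor:linear}
If moreover $\aR,\aT\ge cl$ for some $c>0$ and all $l\le\tau$, then
\[
\BR\le16\Lambda\big(L_{\bR}+\E[L_M]\sqrt d\,L_{\bT}\big)\sqrt{HT/c}+B_R .
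\]
\end{corollary}

\begin{remark}[What LSI adds]\label{rem:lsi}
Under LSI, the factor $p$ in Lemma~\ref{lem:moment} may be replaced by $2\sqrt p$ (Appendix~\ref{app:lsi}). The same proof then gives Theorem~\ref{thm:main} with
$\Lambda=2\min\{\sqrt{D\log(8HT)},\sqrt{\log(8NHT)}\}$.
This matches the power of $\log T$ in the original argument. It is not needed for \eqref{eq:phi}.
\end{remark}

\section{PSRL for Approximate Posteriors}

LaPSRL replaces the exact draw by the output of a Langevin sampler. Our proof treats each episode separately, conditionally on its history. It therefore combines directly with the total variation argument of \citet[Theorem~5]{jorge2024}.

\begin{corollary}\label{cor:approx}
Suppose that, given $\cH_l$, the model $M_l$ is independent of $M$ and has a law $\Q_l$ with
$\min\{\mathrm{KL}(\PP_l\|\Q_l),\mathrm{KL}(\Q_l\|\PP_l)\}\le\epsilon_l$.
If the hypotheses of Theorem~\ref{thm:main} hold along the resulting histories, then
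\[
\BR\le8\Lambda\Phi+B_R+\sqrt2\,HB_R\sum_{l=1}^{\tau}\sqrt{\epsilon_l}.
\]
In particular, accuracy $\epsilon_l=1/(Hl)$ adds at most $3B_R\sqrt T$ to the bound.
\end{corollary}
The proof is in Appendix~\ref{app:approx}.

\section{The Hidden Factor is Not Dimension-Free}

Neither $D$ nor $N$ appears in $\Phi$. The next result shows that they cannot both be removed from $\Lambda$, even for Gaussian posteriors.

\begin{proposition}\label{prop:lower}
There is a universal $c_0>0$ such that, for every large enough $D$, some problem has the following properties. It satisfies Assumption~\ref{ass} with $H=d=B_R=L_{\bR}=L_{\bT}=L_M=1$, and it has $N=2^D$. All its posteriors satisfy LSI with $\aR=\aT=D$. At $T=D$, every algorithm has $\BR\ge c_0T$, whereas $\Phi=2\sqrt T$.
\end{proposition}

The proof is in Appendix~\ref{app:lower}, where we also show how the original confidence sets fail. Every quantity in the definition of $\Phi$ lies between $1$ and $T$ in this example, so no polylogarithm of them can close the gap. The constants also satisfy $\aR,\aT\ge l$ for all $l\le\tau$. The ratio $\BR/\Phi$ has order $\sqrt D\asymp\sqrt{\log N}$, so the bound of Remark~\ref{rem:lsi} is attained here up to a universal constant.

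\section{Extended Related Works}\label{sec:related}

The statement \eqref{eq:phi}, and the idea of analysing PSRL through isoperimetry, are due to \citet{jorge2024}. Step~1 of our proof is the standard decomposition of \citet{osband2013}. We use it with the Lipschitz condition on future values of \citet{osband2014}, as do \citet{chowdhury2019}.

The closest earlier method is that of \citet{abbasi2015}. They also avoid confidence sets, and reduce regret to the distance between the sampled and the true parameter. They study average-cost control, and they assume a posterior variance bound and a uniform Lipschitz constant for the value functions. We use higher moments so that $\E[L_M]$ suffices and so that $\log N$ can replace $\sqrt D$. For Gaussian process priors, \citet{flynn2026} replace confidence sets by chaining.

Moment bounds under PI and LSI were studied by \citet{aida1994}, and Appendix~\ref{app:lsi} is their argument. The signed-power test function in Lemma~\ref{lem:moment} is the extrapolation device that \citet{matousek1997} used for expander graphs. Paying for an adaptive choice by the mass of a dominating measure underlies both coverability \citep{xie2022} and maximal leakage bounds \citep{esposito2019}. Proposition~\ref{prop:lower} is a bounded-reward variant of known lower bounds for Gaussian linear bandits \citep{rusmevichientong2010,zhu2026}. Our contribution is to combine these tools into a short proof of \eqref{eq:phi} under PI, and to identify the dependence on $D$ or $N$ that the statement requires.

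\section{Discussion \& Future Works}

The isoperimetric regret bound for PSRL needs only one moment of the difference between two posterior draws, and PI supplies that moment directly. We have not revisited the other results of \citet{jorge2024}, such as their bound under LSI likelihoods or the gradient complexity of LaPSRL.

As in their theorem, any growth of the isoperimetric constants is a hypothesis. It asks the posterior to contract in all directions, including those that a good policy stops exploring. It would be useful to have an equally short proof under a matrix-weighted Poincar\'e inequality, which would require contraction only in the visited directions.

\appendix

\section{Regret Bound for Exact Posteriors}\label{app:main}

\begin{proof}[Proof of Lemma~\ref{lem:moment}]
Let $f:\R^n\to\R$ be bounded, smooth and $1$-Lipschitz. By the intermediate value theorem, there is $m\in\R$ for which
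\[
g=\sgn(f-m)\,|f-m|^{p/2}
\]
has mean zero. Since $p>2$, the function $g$ is $C^1$, and $|\nabla g|\le\frac p2|f-m|^{p/2-1}$. By PI and Jensen's inequality,
\[
\|f-m\|_p^p=\Var(g)\le\frac{p^2}{4\alpha}\,\E|f-m|^{p-2}\le\frac{p^2}{4\alpha}\,\|f-m\|_p^{p-2}.
\]
Hence $\|f(\theta)-f(\theta')\|_p\le2\|f-m\|_p\le p/\sqrt\alpha$. Every $1$-Lipschitz function is a pointwise limit of such $f$ (truncate and mollify), so Fatou's lemma extends the bound to all of them. Finally, by the triangle inequality in $L^{p/2}$,
\[
\|F(\theta)-F(\theta')\|_p^2\le\sum_{i=1}^k\|F_i(\theta)-F_i(\theta')\|_p^2\le\frac{kp^2L^2}{\alpha}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix an episode $l$. All norms $\|\cdot\|_p$ below are conditional on $\cH_l$. Let $z_h=(s_h,a_h)$ be the pairs visited in this episode, and put
\[
V_h=V_{M_l}^{*,h},\qquad
X_h=|\bR_{M_l}(z_h)-\bR_M(z_h)|,\qquad
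Y_h=|\bT_{M_l}(z_h)-\bT_M(z_h)|.
\]

\textit{Step 1: From regret to model differences.}
Since $M$ and $M_l$ have the same conditional law, $\E_l[V_M^{*,1}(s_1)]=\E_l[V_1(s_1)]$. The conditional regret $\rho_l$ of the episode therefore satisfies
\begin{align}
\rho_l&=\sum_{h=1}^H\E_l\big[V_h(s_h)-V_{h+1}(s_{h+1})-\bR_M(z_h)\big]\notag\\
&=\sum_{h=1}^H\E_l\Big[\bR_{M_l}(z_h)-\bR_M(z_h)+\int V_{h+1}\,d\big(\cT_{M_l}-\cT_M\big)(\cdot\mid z_h)\Big]\notag\\
&\le\sum_{h=1}^H\E_l\big[X_h+\min\{L_{M_l}Y_h,\,2HB_R\}\big].\label{eq:step1}
\end{align}
The first line telescopes. The second uses the Bellman equation of $M_l$ and $s_{h+1}\sim\cT_M(\cdot\mid z_h)$. The third uses Assumption~\ref{ass} and $|V_{h+1}|\le HB_R$.

\textit{Step 2: One moment of the differences.}
We claim that, for some $p\ge\log(8HT)>2$,
\begin{equation}\label{eq:step2}
\|X_h\|_p\le e\Lambda\frac{L_{\bR}}{\sqrt{\aR}},\qquad
\|Y_h\|_p\le e\Lambda\sqrt d\,\frac{L_{\bT}}{\sqrt{\aT}}.
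\end{equation}
If $\Lambda=\sqrt D\log(8HT)$, take $p=\log(8HT)$. Whichever pair is visited, $X_h\le L_{\bR}|M_l^R-M^R|$ and $Y_h\le L_{\bT}|M_l^{\cT}-M^{\cT}|$. Lemma~\ref{lem:moment} for the identity map gives \eqref{eq:step2}.

Otherwise, take $p=\Lambda=\log(8NHT)$. Given the two models, the law of $z_h$ is at most a measure $\mu$ that does not depend on them and has mass at most $N$. Applying Lemma~\ref{lem:moment} at each fixed $z$,
\[
\E_l[Y_h^p]\le\int\E_l\big|\bT_{M_l}(z)-\bT_M(z)\big|^p\,\mu(dz)\le N\Big(pL_{\bT}\sqrt{d/\aT}\Big)^p.
\]
Since $N^{1/p}\le e$, this is the bound on $Y_h$. The same computation with $k=1$ bounds $X_h$.

\textit{Step 3: Summing up.}
For $L,y,b\ge0$ and $t>0$, the cases $y\le t$ and $y>t$ show that
\[
\min\{Ly,b\}\le Lt+b\,(y/t)^p.
\]
Take $t=e\|Y_h\|_p$ and use $\E_l[L_{M_l}]=\E_l[L_M]$. This gives
\[
\E_l\min\{L_{M_l}Y_h,\,2HB_R\}\le e\,\E_l[L_M]\,\|Y_h\|_p+2HB_Re^{-p},
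\]
which also holds trivially if $\|Y_h\|_p=0$. Insert this and $\E_l[X_h]\le\|X_h\|_p$ into \eqref{eq:step1}. By \eqref{eq:step2}, $e^2<8$ and $e^{-p}\le1/(8HT)$, we obtain
\begin{equation}\label{eq:episode}
\rho_l\le8\Lambda H\left(\frac{L_{\bR}}{\sqrt{\aR}}+\E_l[L_M]\sqrt d\,\frac{L_{\bT}}{\sqrt{\aT}}\right)+\frac{B_R}{\tau}.
\end{equation}
Take expectations and sum over $l$.
\end{proof}

\section{The Sharper Logarithm under LSI}\label{app:lsi}

\begin{proof}[Proof of Remark~\ref{rem:lsi}]
Let $f$ be bounded, smooth, $1$-Lipschitz, centred and not almost surely zero. For $q>2$, differentiate the norm and apply LSI to $|f|^{q/2}$:
\[
\frac{d}{dq}\|f\|_q^2=\frac{2}{q^2}\,\|f\|_q^{2-q}\Ent(|f|^q)
\le\frac1\alpha\,\|f\|_q^{2-q}\,\E|f|^{q-2}\le\frac1\alpha.
\]
PI gives $\|f\|_2^2\le1/\alpha$, so $\|f\|_p^2\le(p-1)/\alpha$. Hence $\|f(\theta)-f(\theta')\|_p\le2\sqrt{p/\alpha}$. The rest of Appendix~\ref{app:main} goes through with the same two choices of $p$.
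\end{proof}

\section{Regret Bound for Approximate Posteriors}\label{app:approx}

\begin{proof}[Proof of Corollary~\ref{cor:approx}]
Given $\cH_l$, define
\[
G(M')=\int\big(V_M^{*,1}-V_M^{\pi^*(M'),1}\big)(s_{l,1})\,\PP_l(dM)\in[0,2HB_R].
\]
The conditional regret of the episode is $\int G\,d\Q_l$. By Pinsker's inequality, the total variation distance between $\PP_l$ and $\Q_l$ is at most $\sqrt{\epsilon_l/2}$. Therefore
\[
\int G\,d\Q_l\le\int G\,d\PP_l+2HB_R\sqrt{\epsilon_l/2}.
\]
The integral on the right is the regret of an exact draw. It obeys \eqref{eq:episode}, whose proof did not use how the history was generated. Take expectations and sum over $l$. For $\epsilon_l=1/(Hl)$, the extra terms add up to at most $2\sqrt2\,B_R\sqrt T$.
\end{proof}

\section{The Lower Bound}\label{app:lower}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
\textit{Step 1: The problem.}
Take one state, $H=1$, actions $\cA=\{\pm D^{-1/2}\}^D$ and prior $M\sim\mathcal N(0,I/D)$, with $M^R=M^{\cT}=M$. Action $a$ yields the reward $\tanh(\langle M,a\rangle+\xi)$, where $\xi\sim\mathcal N(0,1)$ is fresh noise. The mean reward is $\psi(\langle M,a\rangle)$, where $\psi(x)=\E\tanh(x+\xi)$ is odd, strictly increasing, $1$-Lipschitz and bounded by $1$. All actions are unit vectors and the transitions are trivial. So Assumption~\ref{ass} holds with all constants equal to $1$, and we may take $N=2^D$.

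Since $\tanh$ is injective, observing a reward is the same as observing $\langle M,a\rangle+\xi$. Under any algorithm, the posterior is thus $\mathcal N(m_l,\Sigma_l)$ with
\[
\Sigma_l^{-1}=DI+\sum_{j<l}a_ja_j^{\top}\succeq DI.
\]
A Gaussian with covariance at most $I/\alpha$ satisfies LSI with constant $\alpha$ \citep{bakry2014}. Hence we may take $\aR=\aT=D$, and $\Phi=2T/\sqrt D=2\sqrt T$ at $T=D$.

\textit{Step 2: The reward of the learner.}
By the Cauchy--Schwarz inequality, $\tr\Sigma_l\ge D^2/\tr\Sigma_l^{-1}=D^2/(D^2+l-1)$. For $l\le D$, it follows that
\[
\E|m_l|^2=\E|M|^2-\E\tr\Sigma_l\le1-\frac{D^2}{D^2+l-1}\le\frac1D.
\]
Given $\cH_l$, the action $a_l$ is independent of $M$. Thus
\[
\E\langle M,a_l\rangle^2=\E\big[\langle m_l,a_l\rangle^2+a_l^{\top}\Sigma_la_l\big]\le2/D.
\]
As $|\psi(x)|\le|x|$, the expected reward in episode $l$ is at most $\sqrt{2/D}$.

\textit{Step 3: The optimal reward.}
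Write $M=\zeta/\sqrt D$ with $\zeta$ a standard Gaussian vector. The best action has mean reward $\psi\big(\frac1D\sum_i|\zeta_i|\big)$. By the law of large numbers and bounded convergence, its expectation tends to $2c_0\triangleq\psi(\sqrt{2/\pi})>0$. For large $D$, each of the first $D$ episodes therefore has expected regret at least $c_0$.
\end{proof}

\textbf{Where the original confidence sets fail.} In this example, the prior mean of $\bR_M(a)$ is zero for every fixed $a$. At $T=D$, the first reward confidence set of \citet[Appendix~C.2]{jorge2024} is thus the interval around zero of radius $\sqrt{\log(8D)/D}$, which tends to zero. However, PSRL plays the action $a_1$ that is best for $M_1$, so $\bR_{M_1}(a_1)\to2c_0$ in probability. The sampled model lies outside the confidence set with probability tending to one. Step~2 of Appendix~\ref{app:main} accounts for this dependence between the action and the sample.

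\end{document}
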